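# A Cube-Root Law for Best-Arm Identification under Value-at-Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-at-risk (VaR) is a tail-risk measure for which the best of finitely many arms can be identified without moment assumptions. Agrawal, Koolen and Juneja showed that error probability $\delta$ costs $(T+o(1))\log(1/\delta)$ samples in expectation, with an explicit instance-dependent $T$. We determine the next term. On every instance with smooth positive densities, every $\delta$-correct algorithm needs at least order $\log^{1/3}(1/\delta)$ further samples. Under a non-degeneracy condition, the optimal expected sample size is
$$T\log(1/\delta)+(\Gamma+o(1))\log^{1/3}(1/\delta),$$
where $\Gamma$ is given by Brownian motion with parabolic drift. A distribution-free algorithm attains this expansion and, with high probability, uses four batches. Tracking the oracle proportions is strictly suboptimal, even when they are known exactly: for two nearby arms it raises the second term by at least half. An optimal algorithm must then deviate from those proportions, and its deviation must follow Chernoff's distribution.

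## 1 Introduction

The VaR of a loss is its quantile at a prescribed level $\pi$. It is widely used in finance and reliability, and it remains meaningful when the loss has no finite moments. In fixed-confidence best-arm identification (BAI), a learner samples $K$ unknown loss distributions adaptively. It must name the one with the smallest VaR with probability at least $1-\delta$, using few samples.

Gap-dependent guarantees for quantile BAI appear in [22, 20, 12]. Agrawal, Koolen and Juneja [1] obtained the exact leading constant, following the approach of [2, 8]. Their lower bound is a max-min problem whose solution gives oracle sampling proportions, and their algorithm tracks estimates of these proportions. Recently, Degenne and Serré [6] characterized the leading constant for very general identification problems. These results leave a remainder $o(L)$, where $L=\log(1/\delta)$ throughout.

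It is observed in [1] that the KL-projection functionals for VaR, unlike those for conditional value-at-risk, are not jointly continuous. At an empirical distribution they are step functions of the risk threshold. This is a technical obstacle there, with no effect on the leading constant. We ask: *does this roughness cost samples, and if so, exactly how many?*

The known remainders in sequential analysis suggest two possible answers. A smooth unknown parameter costs order $\log L$ [21]. A tie between finitely many closest alternatives costs order $\sqrt L$ [7, 19]. Second-order efficient designs for finitely many hypotheses are studied in [15, 18], and Deep and Agrawal [5] recently proved a central limit theorem for the stopping time of a nonparametric test of a mean. For VaR the answer is neither of these two orders. To our knowledge, no second-order term was previously known for quantile BAI.

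**Contributions:** We prove a lower bound $TL+\Omega(L^{1/3})$ on every smooth instance (Theorem 3.2). On regular instances, which are dense among the smooth ones, we match it with the exact constant, for any number of arms (Theorem 4.1). No convexity of the max-min problem is assumed. We evaluate the constant in closed form under a further mild condition (Proposition 3.3), and find the limit law that an optimal allocation must have (Corollary 3.4).

*Where the exponent comes from:* The evidence against a competing arm is a minimum over thresholds. At distance $z$ from the worst threshold, its mean rises by about $Lz^2$, while its noise changes by about $\sqrt{L|z|}$. These balance at $|z|\approx L^{-1/3}$, so the minimum dips by about $L^{1/3}$. At a fixed sample size this mechanism is classical [3, 16], and it gives the correction to the mean strength of a fibre bundle [4].

*Key contribution:* We show that no stopping rule avoids this dip, and we determine how much of it adaptive sampling can recover. Moving order $L^{2/3}$ samples between arms tilts the evidence as a function of the threshold. A learner can choose the tilt after seeing most of the noise. For two nearby arms, the best tilt recovers exactly one third of the loss.

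## 2 Background

Fix $K\ge2$ and $\pi\in(0,1)$. An instance $\mu=(\mu_1,\dots,\mu_K)$ consists of distributions on $\mathbb R$, with CDFs $F_a$ and VaRs $q_a=\min\{y:F_a(y)\ge\pi\}$. The $k$-th pull of arm $a$ reveals $X_{a,k}\sim\mu_a$, and all these variables are independent.

A possibly randomized algorithm stops at time $\tau$, with pull counts $N=(N_a)$, and outputs an arm $\hat a$. It is *$\delta$-correct* if, on every instance, the probability that it stops and outputs an arm of non-minimal VaR is at most $\delta$. All limits are as $\delta\to0$ with $\mu$ fixed, and implicit constants may depend on $\mu$. For $x\in\mathbb R_+^K$ we write $|x|=\sum_a x_a$.

**The characteristic time:** Suppose the $F_a$ are continuous and arm 1 is the unique best arm. Let $d_2$ be the Bernoulli KL divergence and put $d(p)=d_2(p,\pi)$. The KL costs of raising the VaR of arm 1 to $y$, and of lowering that of arm $j\ne1$ to $y$, are [1, Section 4.2]
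$$A(y)=d(F_1(y)\vee\pi),\qquad B_j(y)=d(F_j(y)\wedge\pi).$$
Define
$$g(x)=\min_{j\ne1}\ \inf_y\ \{x_1A(y)+x_jB_j(y)\},\qquad T=\min\{|x|:x\ge0,\ g(x)\ge1\}.\tag{1}$$
Then $T$ is the constant $1/V(\mu)$ of [1]. If $w$ solves (1), then $w/T$ is a vector of oracle proportions. Letting $y\to\pm\infty$ shows that all $w_a>0$. The function $g$ is monotone, positively homogeneous and superadditive.

**Chernoff's distribution:** Let $W$ be a standard two-sided Brownian motion. Almost surely $W(u)-u^2$ has a unique maximizer $Z$. Its law, Chernoff's distribution, is symmetric and has a density and all moments. We use
$$v:=\mathbb EZ^2\approx0.2636,\qquad \mathbb E\max_u\{W(u)-u^2\}=3v.\tag{2}$$
See [11] for the value and [10], [13, (1.7)] for the identity.

## 3 Lower bound

Call $\mu$ *smooth* if all $F_a$ are continuous and, for each $j\ne1$, we have $q_1<q_j$ and the CDFs $F_1,F_j$ are $C^2$ with positive derivatives $f_1,f_j$ on a neighbourhood of $[q_1,q_j]$. The tails are unrestricted.

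Let $w$ solve (1), and define the slack
$$\Psi_j=w_1A+w_jB_j-1\ge0.$$
On $(q_1,q_j)$ put $\phi_j=\Psi_j/B_j$ and $r_j=A/B_j$, so that $r_j'>0$.

A *contact* of arm $j$ is a pair $c=(j,y_c)$ with $\Psi_j(y_c)=0$. It describes a closest alternative, in which the VaRs of arms 1 and $j$ meet at $y_c$. Let $\mathcal C_j$ be the set of contacts of arm $j$, and write $r_c=r_j(y_c)$. In formulas involving $c$, the letter $j$ denotes its arm.

A *multiplier* is a finitely supported family of weights $\lambda_c\ge0$ such that
$$\sum_{c\in\mathcal C_j}\lambda_c=1\quad\text{for each }j\neq1,\qquad \sum_c\lambda_cr_c=1.$$
Sums weighted by $\lambda$ run over its support. Finally, set
$$D(t)=t+\sum_{j\ne1}\max_{c\in\mathcal C_j}(-tr_c),\qquad \mathcal D=\{t:D(t)=0\}.$$
Here $D(t)$ is the first-order cost of giving arm 1 an extra $t$ samples and adjusting the other arms. The set $\mathcal D$ of free directions is $\mathbb R$, a half-line, or $\{0\}$.

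**Lemma 3.1.** *Let $\mu$ be smooth.*

*(a) Each $\Psi_j$ has a zero. Its zeros lie in $(q_1,q_j)$, and it is bounded away from $0$ outside any neighbourhood of them.*

*(b) We have $D\ge0$. There is a multiplier that charges two contacts of at most one arm, and one contact of each other suboptimal arm.*

*(c) If $g(x)\ge1$ and $|x|\le T+\varepsilon$ with $0<\varepsilon\le1$, then $\|x-w\|_\infty=O(\sqrt\varepsilon)$. In particular, $w$ is unique.*

For a contact $c$ and $a\in\{1,j\}$, define a curvature, a tilt coefficient and a noise level:
$$\kappa_c=\tfrac12\phi_j''(y_c)\ge 0,\qquad b_c=r_j'(y_c),\qquad \sigma_{c,a}=\frac{\sqrt{w_af_a(y_c)}\;|d'(F_a(y_c))|}{B_j(y_c)}.$$
Put $\sigma_c^2=\sigma_{c,1}^2+\sigma_{c,j}^2$ and $\gamma_c=\sigma_c^{4/3}\kappa_c^{-1/3}\in(0,\infty]$.

Take independent standard two-sided Brownian motions $W_{a,y}$, one for each arm and location. For a multiplier $\lambda$, let $G_c=\sigma_{c,1}W_{1,y_c}+\sigma_{c,j}W_{j,y_c}$ and
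$$\Phi(s)=\sum_c\lambda_c\sup_{u\in\mathbb R}\{G_c(u)-\kappa_cu^2-b_csu\},\qquad \Gamma=\mathbb E\inf_{s\in\mathcal D}\Phi(s).\tag{3}$$

**Theorem 3.2.** *Let $\mu$ be smooth and let $\lambda$ be a multiplier. Every family of $\delta$-correct algorithms satisfies*
$$\liminf_{\delta\to0}\frac{\mathbb E_\mu\tau-TL}{L^{1/3}}\ \ge\ \Gamma\ \ge\ 2v\sum_c\lambda_c\gamma_c\ >\ 0.$$

The usual lower bound takes the expected log-likelihood ratio against each alternative and then minimizes. We minimize before taking expectations, over a finite grid of alternatives at spacing of order $L^{-1/3}$. Wald's identity removes the fluctuations of order $\sqrt L$. What remains depends on the algorithm only through the tilt $s=(N_1-w_1L)/L^{2/3}$. The proof is in Appendix B.

Call a smooth instance *regular* if $\kappa_c>0$ at every contact and the multiplier is unique. There are then finitely many contacts. Uniqueness is automatic when each suboptimal arm has a single contact, and in that case $\mathcal D=\mathbb R$.

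**Remark 3.1.** Every smooth instance can be made regular by an arbitrarily small $C^2$ perturbation of its CDFs (Appendix A.1).

**Understanding the lower bound:** The constant (3) can be evaluated explicitly.

**Proposition 3.3.** *Let $\mu$ be regular. Then $\mathbb E\Phi(0)=3v\sum_c\lambda_c\gamma_c$. Suppose also that the locations $y_c$ are distinct, and put*
$$\alpha=\sum_c\frac{\lambda_cb_c^2}{2\kappa_c},\qquad p_c=\frac{\lambda_cb_c^2}{2\alpha\kappa_c}.$$
*Let $\chi$ be $1$, $\frac12$ or $0$ according as $\mathcal D$ is $\mathbb R$, a half-line or $\{0\}$. Then*
$$\Gamma=v\sum_c(3\lambda_c-\chi p_c)\gamma_c.$$

For two arms with one contact, this gives $\Gamma=2v\gamma_c$, whereas $\mathbb E\Phi(0)=3v\gamma_c$. The latter is a lower bound for any algorithm that follows the oracle.

**Corollary 3.4.** *Let $\mu$ be regular, with one contact per suboptimal arm and distinct locations. For a family of $\delta$-correct algorithms, let $\Delta_\delta=L^{-2/3}(N_1-\tau w_1/T)$.*

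*(a) If $\Delta_\delta\to0$ in probability, then*
$$\liminf_{\delta\to0}\frac{\mathbb E_\mu\tau-TL}{L^{1/3}}\ge3v\sum_c\gamma_c>\Gamma.$$

*(b) If $\mathbb E_\mu\tau=TL+(\Gamma+o(1))L^{1/3}$, then $\Delta_\delta$ converges in distribution to*
$$\zeta=\frac1\alpha\sum_c\lambda_cb_c(\sigma_c/\kappa_c)^{2/3}Z_c,\tag{4}$$
*where the $Z_c$ are independent with Chernoff's distribution.*

## 4 The algorithm

For the current empirical CDFs $\hat F_a$, define
$$\hat g_i(x)=\min_{j\ne i}\ \inf_y\ \{x_i\,d(\hat F_i(y)\vee\pi)+x_j\,d(\hat F_j(y)\wedge\pi)\}.$$
Let $N$ be the current counts, and let $i$ be an arm of smallest empirical VaR. A *plan* is a solution of
$$\text{minimize }|x|\quad\text{subject to}\quad \hat g_i(x)\ge L,\quad N_a\le x_a\le L^2\ \text{ for all }a.\tag{5}$$

**Sampling rule:** Set $(e_1,e_2,e_3)=(-L^{4/5},\,-L^{3/5},\,L^{5/16})$.

1. Pull every arm $\lceil L^{9/10}\rceil$ times.
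2. For $\ell=1,2,3$, compute a plan $x^{(\ell)}$, and raise each count $N_a$ to $\max\{N_a,\lceil x_a^{(\ell)}+e_\ell\rceil\}$. If (5) is infeasible, go directly to Step 3.
3. While the stopping condition fails, pull every arm once.

**Stopping rule:** In Step 3, stop when some arm $i$ satisfies
$$\hat g_i(N)\ge\beta(N,\delta):=\log(K/\delta)+6\log(|N|+1).\tag{6}$$

**Recommendation rule:** Output such an arm $i$.

Up to the treatment of ties and the threshold, (6) is the likelihood ratio test of [1]. The use of a few planned batches follows Jin et al. [14], who obtain first-order optimality for means in this way.

### 4.1 Theoretical guarantees

**Theorem 4.1.** *The algorithm has the following properties.*

*(a) It is $\delta$-correct for arbitrary arm distributions.*

*(b) If the $F_a$ are continuous and $T<\infty$, then $\mathbb E_\mu\tau\le TL+O(L^{3/5})$.*

*(c) If $\mu$ is regular, it stops after four batches with probability $1-O(L^{-10})$, and*
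$$\mathbb E_\mu\tau=T\log\frac1\delta+(\Gamma+o(1))\log^{1/3}\frac1\delta.$$

By Theorem 3.2, no $\delta$-correct algorithm improves either constant, even if it is designed for the particular instance $\mu$. The proof is in Appendix C.

**$\delta$-correctness:** An error forces a large deviation of two binomial variables at the true smallest VaR. A union bound suffices, because its logarithmic cost is negligible on the scale $L^{1/3}$.

**Sample complexity:** Each plan has its own role. The first locates $Lw$ well enough to collect all but order $L^{4/5}$ of the samples. The second then sees nearly all the local noise, and so selects a nearly optimal tilt. The third rebalances the fluctuations between contacts. The last batch has size $O(L^{3/5})$, so its noise is about $L^{3/10}$, which the margin $L^{5/16}=o(L^{1/3})$ covers.

**Computational complexity:** Empirical CDFs are step functions, so (5) is a linear program with $K$ variables and $O(K|N|)$ constraints. It is solved at most three times. No density or curvature is estimated.

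### 4.2 Examples

**Nearby arms:** Take translates of a continuous CDF that is $C^2$, with positive density, near its $\pi$-quantile, and suppose the best arm is unique. On $(q_1,q_j)$ we have $A''=d''(F_1)f_1^2+d'(F_1)f_1'$. Since $d'(\pi)=0$, both $A''$ and $B_j''$ are positive when the shifts are small. Each suboptimal arm then has one contact, and the instance is regular.

For an explicit case, let $\pi=\frac12$ and take two uniform distributions of unit width centred at $\mp\varepsilon$, where $0<\varepsilon<\frac14$. By symmetry and convexity, $w_1=w_2$ and the contact is at $0$. With $p=\frac12+\varepsilon$, the optimal expected sample size is
$$\frac{L}{d(p)}+\Big[2v\,\big(2p(1-p)\big)^{1/3}\Big(\frac{d'(p)}{d(p)}\Big)^{4/3}+o(1)\Big]L^{1/3}.$$
If the two arms are sampled alternately, $2v$ must be replaced by at least $3v$, whatever the stopping rule.

**Distant arms:** Let $\pi=\frac12$ and take standard Cauchy distributions centred at $0$ and $M$. Again $w_1=w_2$, and the contacts minimize $A(y)+A(M-y)$ on $(0,M)$. The function $A$ increases to $\log2$, with $A''(0+)>0$ and $A''(y)\to0$ as $y\to\infty$.

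For large $M$, the minimizers therefore lie near the two endpoints, where the objective has positive second derivative. There are exactly two, with $r_c<1<r_{c'}$. The instance is regular with $\mathcal D=\{0\}$, and $\Gamma=3v\sum_c\lambda_c\gamma_c$. Here the allocation is needed to balance two alternatives, and no tilt is free.

**Conclusion:** The roughness of the VaR projections costs order $\log^{1/3}(1/\delta)$ samples on regular instances, and adaptive sampling recovers at most a third of $\mathbb E\Phi(0)$. The results are asymptotic, and the batch sizes are not tuned for moderate $\delta$. On smooth instances that are not regular, the lower bound holds, but we do not claim that it is sharp.

## A The allocation problem and the constant

### A.1 Proofs of Lemma 3.1 and Remark 3.1

(a) The function $\Psi_j$ is non-increasing on $(-\infty,q_1]$ and non-decreasing on $[q_j,\infty)$. Since $d'(\pi)=0$, we have $\Psi_j'(q_1)<0<\Psi_j'(q_j)$. As $\Psi_j\ge0$, it is positive at both points. If it had no zero, it would be bounded away from $0$, and $w_j$ could be decreased. Continuity gives the rest.

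(b) Let $I_j\subset(q_1,q_j)$ be a compact interval with all zeros of $\Psi_j$ in its interior. Put
$$x_1=w_1+t,\qquad x_j=w_j+\max_{y\in I_j}\{-\phi_j(y)-tr_j(y)\}.$$
For small $|t|$ this vector is feasible in (1), on $I_j$ by construction and elsewhere by (a). As $t\to0$, the maximizers approach the zeros of $\phi_j$, so $|x|=T+D(t)+o(|t|)$. Optimality of $w$ gives $D\ge0$, that is,
$$\sum_j\min_{c\in\mathcal C_j}r_c\ \le\ 1\ \le\ \sum_j\max_{c\in\mathcal C_j}r_c.\tag{7}$$
Put unit mass on the leftmost contact of each arm. One arm at a time, transfer this mass continuously to the rightmost contact, and stop when $\sum_c\lambda_cr_c=1$.

(c) Let $\Psi_j^x=x_1A+x_jB_j-1$. For any multiplier,
$$|x|-|w|=\sum_c\lambda_c\frac{\Psi_j^x(y_c)}{B_j(y_c)}.\tag{8}$$
For each $j$, choose $c\in\mathcal C_j$ with $\lambda_c>0$. Then $\Psi_j^x(y_c)=O(\varepsilon)$. Near $y_c$, the function $\Psi_j^x$ is non-negative with bounded second derivative. Taylor expansion at distance of order $\sqrt\varepsilon$ on each side gives $(\Psi_j^x)'(y_c)=O(\sqrt\varepsilon)$.

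The value and the derivative both vanish when $x=w$. They are affine in $(x_1,x_j)$, with determinant $AB_j'-A'B_j\ne0$. This proves (c). ∎

For Remark 3.1, take the multiplier in (b), and replace $F_j(y)$ by
$$F_j(y)-\varepsilon\,\omega_j(y)\prod_{c\in\mathcal C_j:\lambda_c>0}(y-y_c)^2.$$
Here $\omega_j\ge0$ is smooth, compactly supported in $(q_1,q_j)$, and positive on $I_j$. For small $\varepsilon>0$ the new instance is smooth. The vector $w$ stays feasible, and it stays optimal by (8). The new contacts are exactly the support of $\lambda$, and each has positive curvature. At most one arm has two contacts, so the multiplier is unique.

### A.2 Proof of Proposition 3.3

Each $G_c$ is $\sigma_c$ times a standard Brownian motion. Scaling and (2) give $\mathbb E\sup_u\{G_c(u)-\kappa_cu^2\}=3v\gamma_c$. This proves the first claim and the case $\mathcal D=\{0\}$.

Otherwise one inequality in (7) is an equality, so every $\lambda_c$ is $0$ or $1$. Since the locations are distinct, the $G_c$ are independent. We use a form of Groeneboom's switching argument [9].

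For fixed $s$, let $u_c(s)$ be the almost surely unique maximizer in (3). Complete the square and use stationarity of Brownian increments. Jointly in $c$,
$$u_c(s)\overset d=-\frac{b_cs}{2\kappa_c}+(\sigma_c/\kappa_c)^{2/3}Z_c.$$
The function $\Phi$ is convex and tends to infinity as $|s|\to\infty$. With $\zeta$ as in (4),
$$\Phi'(s)=-\sum_c\lambda_cb_cu_c(s)\overset d=\alpha(s-\zeta).\tag{9}$$
By Tonelli's theorem and the symmetry of $\zeta$,
$$\mathbb E\Big[\Phi(0)-\min_{s\ge0}\Phi(s)\Big]=\int_0^\infty\alpha\,\mathbb E(\zeta-s)_+\,ds=\frac\alpha4\,\mathbb E\zeta^2=\frac v2\sum_cp_c\gamma_c.$$
The negative half-line gives the same expected gain. By convexity, at most one of the two gains is positive on each path, so the gain over $\mathbb R$ is their sum. ∎

We record two consequences. First, in the case just treated, $\zeta$ has no atoms. By (9), almost surely $\Phi'$ vanishes at no rational point. Thus $\Phi$ has a unique minimizer $s^*$ on $\mathbb R$, and
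$$\mathbb P(s^*\le s)=\mathbb P(\Phi'(s)\ge0)=\mathbb P(\zeta\le s).\tag{10}$$

Second, the calculation applied to a single contact gives
$$\mathbb E\inf_{s\in\mathbb R}\sup_u\{G_c(u)-\kappa_cu^2-b_csu\}=2v\gamma_c.$$
If $\kappa_c=0$, both sides are infinite. Minimizing the terms of $\Phi$ separately proves the second inequality of Theorem 3.2, for every smooth instance.

## B Proofs of Theorem 3.2 and Corollary 3.4

Let $S_a(k,y)=\sum_{i\le k}(\mathbf 1\{X_{a,i}\le y\}-F_a(y))$. For a vector of counts $n$ and $y\in(q_1,q_j)$, define
$$m_j(y;n)=-\sum_{a\in\{1,j\}}\frac{d'(F_a(y))}{B_j(y)}S_a(n_a,y),$$
$$R_j(y,t;n)=w_jL-L\phi_j(y)-tr_j(y)+m_j(y;n).$$
Informally, $R_j$ is the number of pulls of arm $j$ needed to reject the alternative at $y$, when arm 1 has $w_1L+t$ pulls. Write $m_c(n)=m_j(y_c;n)$ and $\bar m(n)=\sum_c\lambda_cm_c(n)$.

Evaluated at the running count of arm $a$, the process $S_a(\cdot,y)$ is a martingale with increments bounded by 1. When $\mathbb E\tau<\infty$, Wald's identities therefore give
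$$\mathbb ES_a(N_a,y)=0,\qquad \mathbb ES_a(N_a,y)^2\le\mathbb E\tau.\tag{11}$$

**Lemma B.1.** *Suppose a $\delta$-correct algorithm stops almost surely under $\mu$, and let $t=N_1-w_1L$. For every $y\in(q_1,q_j)$,*
$$\mathbb E\big(R_j(y,t;N)-N_j\big)_+\le4/B_j(y).$$

*Proof.* For $a\in\{1,j\}$, rescale $\mu_a$ on $(-\infty,y]$ and on $(y,\infty)$ so that these sets have masses $\pi$ and $1-\pi$. The log-likelihood ratio of $\mu_a$ against this law, after $k$ samples, is
$$\Lambda_a(k)=k\,d(F_a(y))+d'(F_a(y))S_a(k,y).$$
Put $\Lambda=\Lambda_1(N_1)+\Lambda_j(N_j)$. Substitution gives $L-\Lambda=B_j(y)(R_j(y,t;N)-N_j)$.

Now give $(-\infty,y]$ mass $\pi-\varepsilon$ under arm 1 and mass $\pi+\varepsilon$ under arm $j$. Arm 1 is then suboptimal, so it is output with probability at most $\delta$. A change of measure, followed by Fatou's lemma as $\varepsilon\downarrow0$, gives $\mathbb E[\mathbf 1\{\hat a=1\}e^{L-\Lambda}]\le1$. Hence $\mathbb E[\mathbf 1\{\hat a=1\}(L-\Lambda)_+]\le1$.

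Each $e^{-\Lambda_a(k)}$ is a mean-one martingale, so Ville's inequality gives $\mathbb E\sup_{k\ge0}(-\Lambda_a(k))\le1$. The event $\{\hat a\ne1\}$ thus contributes at most $\delta L+2\le3$. ∎

**Proof of Theorem 3.2.** If the lower limit is $+\infty$, there is nothing to prove. Otherwise, take any sequence $\delta\to0$ along which $(\mathbb E\tau-TL)/L^{1/3}\to\Gamma'<\infty$. We show that $\Gamma'\ge\Gamma$.

*Step 1: a pathwise bound.* Let $t=N_1-w_1L$ and
$$Y_c(u)=L^{-1/3}\big[R_j(y_c+uL^{-1/3},t;N)-R_j(y_c,t;N)\big].$$
Fix a finite set $U\subset\mathbb R$ containing $0$. By Lemma B.1,
$$N_j\ge R_j(y_c,t;N)+L^{1/3}\max_{u\in U}Y_c(u)-\xi_c,$$
where $\xi_c\ge0$ and $\mathbb E\xi_c=O(1)$. Multiply by $\lambda_c$, sum over $c$, and add $N_1=w_1L+t$. Since $\sum_c\lambda_cr_c=1$,
$$\tau\ge TL+\bar m(N)+L^{1/3}\sum_c\lambda_c\max_{u\in U}Y_c(u)-\xi,\tag{12}$$
with $\xi\ge0$ and $\mathbb E\xi=O(1)$. The maxima are non-negative. By (11),
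$$\Gamma'\ge\limsup\ \mathbb E\sum_c\lambda_c\max_{u\in U}Y_c(u).\tag{13}$$

*Step 2: the allocation.* By (12), the variable $\tau-TL-\bar m(N)+\xi$ is non-negative, and its mean is $O(L^{1/3})$. By (11), $m_j(y;N)=O_P(\sqrt L)$ for each fixed $y$. Hence
$$\tau=TL+O_P(\sqrt L).\tag{14}$$
Thus $N/L$ is tight, and any limit in distribution $x$ has $|x|=T$. By Lemma B.1, almost surely $x_1A(y)+x_jB_j(y)\ge1$ for all rational $y\in(q_1,q_j)$. Continuity and monotonicity extend this to all real $y$. By Lemma 3.1(c), $N/L\to w$ in probability.

Applying Lemma B.1 at the leftmost and rightmost contacts of each arm gives $\tau\ge TL+D(t)-O_P(\sqrt L)$. With $s_L=t/L^{2/3}$, it follows from (14) that $D(s_L)\to0$ in probability.

*Step 3: the local noise.* Define
$$G_{c,L}(u)=L^{-1/3}\big[m_j(y_c+uL^{-1/3};N)-m_c(N)\big].$$
Freezing the coefficients $d'(F_a(y))/B_j(y)$ at $y_c$ changes this by $O_P(L^{-1/6})$, by (11).

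For fixed $u$, the process $k\mapsto S_a(k,y_c+uL^{-1/3})-S_a(k,y_c)$ is a centred random walk with step variance $O(L^{-1/3})$. By Kolmogorov's inequality, its oscillation over $|k-w_aL|\le\varepsilon L$ exceeds $\eta L^{1/3}$ with probability $O(\varepsilon/\eta^2)$. By Step 2, we may therefore replace $N_a$ by $\lfloor w_aL\rfloor$, with error $o_P(1)$ in $G_{c,L}(u)$.

The multivariate Lindeberg theorem now shows that $(G_{c,L})_c$ converges to $(G_c)_c$ in finite-dimensional distributions. Indeed, the normalized count of arm $a$ in an interval of length $uL^{-1/3}$ near $y_c$ has limiting variance $w_af_a(y_c)u$. Normalized counts in disjoint such intervals have covariance $O(L^{-1/3})$.

*Step 4: the limit.* Taylor expansion gives
$$Y_c(u)=G_{c,L}(u)-\kappa_cu^2-s_L(b_cu+o(1))+o(1),$$
where the $o(1)$ terms are deterministic. Taking $U=\{-1,0,1\}$ in (13) shows that $s_L$ is tight.

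Pass to a subsequence along which $s_L$ and $(G_{c,L}(u))_{c,\,u\in\mathbb Q}$ converge jointly to $s$ and $(G_c(u))_{c,\,u\in\mathbb Q}$. The variable $s$ may depend on the $G_c$, and Step 2 gives $s\in\mathcal D$. Apply Fatou's lemma in (13), and let $U$ increase to $\mathbb Q$. We obtain
$$\Gamma'\ge\mathbb E\Phi(s)\ge\Gamma.\tag{15}$$
∎

**Proof of Corollary 3.4.** Along any sequence as above, (14) gives $\Delta_\delta=s_L+o_P(1)$. In (a), this forces $s=0$, so (15) and Proposition 3.3 give the claim.

In (b), we have $\Gamma'=\Gamma<\infty$, so (15) forces $s=s^*$ almost surely. By (10), every sequence has a subsequence along which $\Delta_\delta$ converges in distribution to $\zeta$. ∎

## C Theoretical guarantees: proof of Theorem 4.1

### C.1 $\delta$-correctness

Let $j$ be a best arm, let $i$ be a suboptimal arm, and put $y=q_j$. Then $F_i(y)<\pi\le F_j(y)$, so
$$\hat g_i(N)\le N_i\,d_2(\hat F_i(y),F_i(y))+N_j\,d_2(\hat F_j(y),F_j(y)).$$
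If $\hat p$ is the mean of $k$ independent Bernoulli($p$) variables, each possible value has probability at most $e^{-kd_2(\hat p,p)}$. Hence $\mathbb Ee^{kd_2(\hat p,p)}\le k+1$.

When $(N_i,N_j)=(k,k')$, we have $e^{\beta}\ge(K/\delta)(k+1)^3(k'+1)^3$. Apply Markov's inequality to the first $k$ and $k'$ samples of the two arms, and sum over $i,k,k'$. The error probability is at most $\delta\big(\sum_{k\ge1}(k+1)^{-2}\big)^2\le\delta$. ∎

### C.2 A good event and the first-order bound

Assume the $F_a$ are continuous and $T<\infty$, so that $g(\mathbf 1)>0$. Take $L$ large.

Let $\mathcal G$ be the event that all samples are distinct and that, for all $a$, all $0\le k'<k\le L^3$ and all $-\infty\le y'<y$,
$$\big|S_a(k,y)-S_a(k',y)-S_a(k,y')+S_a(k',y')\big|\le C\log L\,\Big(1+\sqrt{(k-k')(F_a(y)-F_a(y'))}\Big).\tag{16}$$
For a large constant $C$, we have $\mathbb P(\mathcal G^c)\le L^{-10}$. To see this, apply Bernstein's inequality and a union bound on a grid of $F_a$-mesh $L^{-3}$. Then bracket an arbitrary interval between grid intervals.

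We write $\tilde O(\cdot)$ for deterministic bounds on $\mathcal G$ that hide a fixed power of $\log L$. Let $\hat g_1(x;n)$ be computed from the first $n_a$ samples of each arm. The modulus of continuity of $d$ is $O(\varepsilon\log(1/\varepsilon))$. So, for counts at most $L^3$,
$$|\hat g_1(x;n)-g(x)|\le|x|\cdot\tilde O\big((\min_an_a)^{-1/2}\big).\tag{17}$$
In particular, $\hat g_1(\mathbf 1;n)>0$ whenever a plan is computed. Arm 1 is then the empirical leader, since a smaller empirical VaR, used as $y$, would make $\hat g_1$ vanish.

*The complement of $\mathcal G$.* Steps 1 and 2 use $O(L^2)$ samples. After $k\ge L^2$ rounds of Step 3, all counts lie in $[k,3k]$. For a small fixed $\varepsilon>0$, if all $\|\hat F_a-F_a\|_\infty\le\varepsilon$, then $\hat g_1(N)\ge\varepsilon k\ge\beta$. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound over counts, more than $k$ rounds occur with probability $O(e^{-2\varepsilon^2k})$. Hence $\mathbb E\tau^2=O(L^4)$, and
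$$\mathbb E[\tau\mathbf 1_{\mathcal G^c}]=o(1).\tag{18}$$

*The plans on $\mathcal G$.* Let $n^{(\ell)}$ be the counts after executing plan $\ell$. By (17), for a suitable $\eta=\tilde O(L^{-9/20})$, the vector $(1+\eta)Lw$ is feasible for plan 1. For $\ell=1,2$ we have $n^{(\ell)}\le x^{(\ell)}$, and $(1+\eta)x^{(\ell)}$ is feasible for plan $\ell+1$. So all three plans exist, and
$$|x^{(\ell)}|\le(1+O(\eta))TL,\qquad g(x^{(\ell)})\ge(1-O(\eta))L.\tag{19}$$
Each round of Step 3 increases $g(N)$ by at least $g(\mathbf 1)$. By (17) and (19), the algorithm stops within $\lceil L^{3/5}\rceil$ rounds. Together with (18), this proves (b). ∎

### C.3 Linearizing the plans

From now on $\mu$ is regular. Let $\mathcal B=\{x:\|x-Lw\|_\infty\le2L^{4/5}\}$, and work on $\mathcal G$.

Apply Lemma 3.1(c) to $x^{(1)}/g(x^{(1)})$. By (19), $x^{(1)}=Lw+\tilde O(L^{31/40})$, and hence
$$n_a^{(1)}=w_aL-(1+o(1))L^{4/5}.$$
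For plan 2, the vector $(1+\eta)Lw$ is therefore feasible with $\eta=\tilde O(L^{-1/2})$. The same argument gives
$$|x^{(2)}|=TL+\tilde O(\sqrt L),\qquad x^{(2)}=Lw+\tilde O(L^{3/4}),\qquad n_a^{(2)}=x_a^{(2)}-L^{3/5}+O(1).\tag{20}$$
Next, $x^{(3)}\ge n^{(2)}$, and comparison with $(1+\eta)x^{(2)}$ gives $|x^{(3)}|\le|x^{(2)}|+\tilde O(\sqrt L)$. Thus
$$\|n^{(3)}-n^{(2)}\|_\infty=O(L^{3/5}).\tag{21}$$
In particular, $n^{(1)},x^{(2)},n^{(2)},x^{(3)},n^{(3)}$ all lie in $\mathcal B$.

Set $h=L^{-1/5}\log L$ and $\bar n_a=\lfloor w_aL\rfloor$. We record the local noise at these deterministic counts:
$$H_c(z)=-\sum_{a\in\{1,j\}}\frac{d'(F_a(y_c))}{B_j(y_c)}\big[S_a(\bar n_a,y_c+z)-S_a(\bar n_a,y_c)\big].$$
Then define
$$J_c(t)=\sup_{|z|\le h}\big\{H_c(z)-L\phi_j(y_c+z)-t(r_j(y_c+z)-r_c)\big\},$$
$$\rho_j(t;n)=w_jL+\max_{c\in\mathcal C_j}\{m_c(n)-tr_c+J_c(t)\}.$$
The function $\rho_j$ is non-increasing in $t$. The function $J_c$ is $O(h)$-Lipschitz and, since $\kappa_c>0$,
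$$0\le J_c(t)\le O(t^2/L)+\tilde O(\sqrt L).\tag{22}$$

**Lemma C.1.** *There is $\varepsilon_L=\tilde O(L^{3/10})$ such that the following hold on $\mathcal G$, for all $x\in\mathcal B$ and count vectors $n\in\mathcal B$, with $t=x_1-w_1L$.*

*(i) If $\hat g_1(x;n)\ge L$, then $x_j\ge\rho_j(t;n)-\varepsilon_L$ for all $j\ne1$.*

*(ii) If $x_j\ge\rho_j(t;n)+\varepsilon_L$ for all $j\ne1$, then $\hat g_1(x;n)\ge L+L^{3/10}$.*

*Proof.* Let $\hat A,\hat B_j$ be the empirical versions of $A,B_j$. Take $y=y_c+z$ with $|z|\le h$. We have $\hat F_a(y)-F_a(y)=\tilde O(L^{-1/2})$ and $x_a/n_a=1+O(L^{-1/5})$. Taylor expansion of $d$ gives
$$\frac{x_1\hat A(y)+x_j\hat B_j(y)-L}{B_j(y)}=x_j-R_j(y,t;n)+\tilde O(L^{3/10}).$$
Moreover,
$$m_j(y;n)=m_c(n)+H_c(z)+\tilde O(L^{3/10}).$$
Indeed, freezing the coefficients at $y_c$ costs $\tilde O(h\sqrt L)$. By (16), replacing $n_a$ by $\bar n_a$ in the increment costs $\tilde O(\sqrt{L^{4/5}h})$.

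The supremum of $R_j(y,t;n)$ over the windows of arm $j$ is therefore $\rho_j(t;n)+\tilde O(L^{3/10})$. For a suitable $\varepsilon_L$, this proves (i), and it proves the inequality needed in (ii) inside the windows.

It remains to check other values of $y$ in (ii). Since $J_c\ge0$, the hypothesis gives $x_j\ge w_jL-tr_c-\tilde O(\sqrt L)$ for every $c\in\mathcal C_j$. Fix a small $h_0>0$. For $h\le|z|\le h_0$,
$$\frac{x_1A(y)+x_jB_j(y)-L}{B_j(y)}\ge\tfrac12\kappa_cLz^2-O(L^{4/5}|z|)-\tilde O(\sqrt L)\ge L^{3/5}.$$
At distance more than $h_0$ from all contacts of arm $j$, Lemma 3.1(a) gives $x_1A+x_jB_j-L=\Omega(L)$. In both regions, passing to $\hat A,\hat B_j$ costs only $\tilde O(\sqrt L)$. ∎

Write $\bar J=\sum_c\lambda_cJ_c$, and define the total cost
$$Q(t;n)=w_1L+t+\sum_{j\ne1}\rho_j(t;n).$$
Bounding each maximum below by its $\lambda$-average, or using $J_c\ge0$, gives respectively
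$$Q(t;n)\ge TL+\bar m(n)+\bar J(t),\qquad Q(t;n)\ge TL+D(t)-\tilde O(\sqrt L).\tag{23}$$
The next lemma shows that the first bound is nearly attained. It is where uniqueness of the multiplier is used.

**Lemma C.2.** *On $\mathcal G$, let $n\in\mathcal B$, $t_0=\tilde O(L^{3/4})$ and $D(t_0)=\tilde O(\sqrt L)$. There is $t=t_0+\tilde O(\sqrt L)$ such that the vector*
$$x_1=w_1L+t,\qquad x_j=\rho_j(t;n)+\varepsilon_L$$
*satisfies $x=Lw+\tilde O(L^{3/4})$, $\hat g_1(x;n)\ge L$, and*
$$|x|\le TL+\bar m(n)+\bar J(t_0)+\tilde O(L^{3/10}).$$

*Proof.* Put $E_c=m_c(n)+J_c(t_0)$, which is $\tilde O(\sqrt L)$ by (22). Consider the convex piecewise linear function
$$P(t)=t+\sum_{j\ne1}\max_{c\in\mathcal C_j}(E_c-tr_c).$$
By linear programming duality, $\min P$ is the maximum of $\sum_c\lambda_cE_c$ over multipliers. As the multiplier is unique, $\min P=\bar m(n)+\bar J(t_0)$.

Distinct contacts of an arm have distinct $r_c$. So all breakpoints of $P$ lie in an interval $[-\theta,\theta]$ with $\theta=\tilde O(\sqrt L)$. Outside this interval $P$ has the slopes of $D$. Since $D\ge0$, the interval contains a minimizer.

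If $|t_0|>\theta$ and $D(t_0)=0$, then $t_0$ is itself a minimizer. Otherwise $t_0=\tilde O(\sqrt L)$, because $D$ is linear on each half-line. In either case there is a minimizer $t=t_0+\tilde O(\sqrt L)$.

Finally, $J_c(t)-J_c(t_0)=\tilde O(h\sqrt L)=\tilde O(L^{3/10})$, which gives the bound on $|x|$. The other two claims follow from (22) and Lemma C.1(ii). ∎

### C.4 Sample complexity

Define
$$J^*=\min\{\bar J(t):t\in\mathcal D,\ |t|\le L^{3/4}\}\ge0,$$
and write $t_\ell=x_1^{(\ell)}-w_1L$. We first work on $\mathcal G$.

*Plan 2 finds the tilt.* Apply Lemma C.2 with $n=n^{(1)}$ and with $t_0$ attaining $J^*$. The resulting vector exceeds $n^{(1)}$, so it is feasible for plan 2. With Lemma C.1(i), this gives
$$Q(t_2;n^{(1)})-K\varepsilon_L\le|x^{(2)}|\le TL+\bar m(n^{(1)})+J^*+\tilde O(L^{3/10}).$$
By (20) and (23),
$$\bar J(t_2)\le J^*+\tilde O(L^{3/10}),\qquad D(t_2)=\tilde O(\sqrt L).$$
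The differences $x_j^{(2)}-\rho_j(t_2;n^{(1)})$ are each at least $-\varepsilon_L$. Their sum is $|x^{(2)}|-Q(t_2;n^{(1)})\le\tilde O(\sqrt L)$. So each is $\tilde O(\sqrt L)$.

*Plan 3 rebalances.* Apply Lemma C.2 with $n=n^{(2)}$ and $t_0=t_2$. By the preceding sentence, the resulting vector is within $\tilde O(\sqrt L)$ of $x^{(2)}$. By (20) it exceeds $n^{(2)}$, so it is feasible for plan 3. Hence
$$|x^{(3)}|\le TL+\bar m(n^{(2)})+J^*+\tilde O(L^{3/10}).\tag{24}$$

*The algorithm then stops.* By (16) and (21), $m_c(n^{(3)})-m_c(n^{(2)})=\tilde O(L^{3/10})$. Using Lemma C.1(i), the monotonicity of $\rho_j$ and $5/16>3/10$, we get
$$n_j^{(3)}\ge\rho_j(t_3;n^{(2)})-\varepsilon_L+L^{5/16}\ge\rho_j\big(n_1^{(3)}-w_1L;\,n^{(3)}\big)+\varepsilon_L.$$
Lemma C.1(ii) gives $\hat g_1(n^{(3)};n^{(3)})\ge L+L^{3/10}\ge\beta$. So on $\mathcal G$ the algorithm stops after four batches, with $\tau=|x^{(3)}|+O(L^{5/16})$.

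*Taking expectations.* If the algorithm enters Step 3 before executing plan 2, let $n^{(2)}$ be the counts at that time. Then $n^{(2)}$ is always the count vector at a stopping time bounded by $O(L^2)$. Thus $\mathbb E\bar m(n^{(2)})=0$, and the contribution of $\mathcal G^c$ to this expectation is $o(1)$. From (18) and (24),
$$\mathbb E\tau\le TL+\mathbb EJ^*+O(L^{5/16}).\tag{25}$$

**Lemma C.3.** *We have $\limsup L^{-1/3}\,\mathbb EJ^*\le\Gamma$.*

*Proof.* By the Komlós–Major–Tusnády theorem [17], the samples can be coupled with independent Brownian bridges $\mathbb B_a$ such that
$$\mathbb E\sup_y\big|S_a(\bar n_a,y)-\sqrt{\bar n_a}\,\mathbb B_a(F_a(y))\big|=O(\log L).$$
Write $\mathbb B_a(p)=W_a(p)-pW_a(1)$ for a Brownian motion $W_a$. In each $H_c$, replace $S_a(\bar n_a,\cdot)$ by $\sqrt{\bar n_a}\,W_a(F_a(\cdot))$. This changes $\mathbb EJ^*$ by $O(\log L+h\sqrt L)=o(L^{1/3})$.

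Windows around distinct locations are disjoint for large $L$. By Brownian scaling, the modified $L^{-1/3}J^*$ has the law of
$$\min\{\Phi_L(s):s\in\mathcal D,\ |s|\le L^{1/12}\}.$$
Here, writing $y=y_c+uL^{-1/3}$,
$$\Phi_L(s)=\sum_c\lambda_c\sup_{|u|\le hL^{1/3}}\Big\{\sum_{a\in\{1,j\}}\sigma_{c,a}W_{a,y_c}(\vartheta_{a,c}(u))-L^{2/3}\phi_j(y)-sL^{1/3}(r_j(y)-r_c)\Big\},$$
$$\vartheta_{a,c}(u)=\frac{\bar n_a\,(F_a(y)-F_a(y_c))}{L^{2/3}\,w_af_a(y_c)}.$$
Locally uniformly in $u$, we have $\vartheta_{a,c}(u)\to u$, and the expression in braces converges to $G_c(u)-\kappa_cu^2-b_csu$. For large $L$, throughout the window, that expression is at most
$$\sum_{a\in\{1,j\}}\sigma_{c,a}\sup_{|u'|\le2|u|}|W_{a,y_c}(u')|-\tfrac12\kappa_cu^2+2b_c|su|.\tag{26}$$
Almost surely, (26) tends to $-\infty$ as $|u|\to\infty$, for every $s$. Hence $\Phi_L(s)\to\Phi(s)$ for all $s$, and the upper limit of the minimum above is at most $\inf_{\mathcal D}\Phi$.

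That minimum is also at most $\Phi_L(0)$. At $s=0$, the supremum of (26) over $u$ is integrable, by the reflection principle on dyadic ranges of $|u|$. The reverse Fatou lemma completes the proof. ∎

Inequality (25) and Lemma C.3 give the upper bound in Theorem 4.1(c). Theorem 3.2 gives the matching lower bound. ∎
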